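# How much kernel uncertainty can feedback handle? An exact stabilizability criterion from Gaussian process variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic kernel regression bounds describe exactly what noisy data reveal about a function in a Reproducing Kernel Hilbert Space (RKHS). This paper determines when that information suffices to stabilize an unknown, fully actuated, discrete-time system of arbitrary dimension. We assign growth exponents $b_1\ge b_2\ge\cdots$ to the kernel. For a class that includes spline kernels and all sums and products of polynomial, squared-exponential and Matérn kernels, a globally stabilizing feedback exists if and only if $(1-q)\sum_j b_jq^j<1$ for all $q\in(0,1)$. Neither the RKHS-norm bound nor the noise bound enters this criterion. If it holds, certainty-equivalent control attains the optimal asymptotic error without knowing the norm bound. If it fails, every feedback admits a doubly exponentially diverging trajectory. We also give the exact criterion under state delay, where some systems can be stabilized only by deliberate exploration.

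## I. Introduction

Kernel methods are popular in learning-based control because their predictions come with guarantees. Given bounds on the noise and on the RKHS norm of the unknown function, its tightest uncertainty envelope can be computed [1]–[3]. Lahr et al. [1] express this envelope as an infimum of Gaussian process (GP) confidence bounds over free noise parameters, with safe control as the intended application. Since the envelope cannot be improved, it raises a question about the limits of learning-based control: *for which kernels can any controller keep the state bounded?* For bounded kernels the answer is immediate. For polynomial, spline and semiparametric models it is not, because a large prediction error improves the model but also throws the state into a region where the model is worse.

Sharp limits of this kind are known mainly for scalar systems, with finitely many unknown parameters [4]–[8] or with Lipschitz uncertainty [9]. Critical conditions for systems of higher dimension or order have been posed as an open problem; see the introduction of [10].

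We give an explicit necessary and sufficient condition for RKHS uncertainty in any dimension, with and without state delay (Section III). We then relate it to earlier limits of feedback (Section IV) and evaluate it for standard kernels (Section V). All proofs of the theorems are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\langle x\rangle\doteq\max\{1,|x|\}$. The RKHS of a positive-semidefinite kernel $k$ on $\mathbb R^n$ is $\mathcal H_k$. Vector-valued functions in $\mathcal H_k^n$ have the norm $\|f\|^2=\sum_i\|f_i\|^2_{\mathcal H_k}$. The Gram matrix of the points under consideration is $K$. The letter $C$ denotes positive constants that may change from line to line.

## II. Problem setting

Consider the system
$$x_{t+1}=f(x_{t-\tau})+u_t+w_t,\qquad t\ge\tau, \tag{1}$$
with $x_t,u_t,w_t\in\mathbb R^n$, a known integer delay $\tau\ge0$, and arbitrary initial states $x_0,\dots,x_\tau$.

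**Assumption 1.** The unknown function $f\in\mathcal H_k^n$ and the noise satisfy $\|f\|\le\Gamma_f$ and $|w_t|\le\Gamma_w$, where $\Gamma_f,\Gamma_w>0$.

A feedback is any sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. It *stabilizes* (1) if $\sup_t|x_t|<\infty$ for all initial states and all $f,w$ satisfying Assumption 1. It *regulates* (1) if, in addition, $\limsup_t|x_t|\le\Gamma_w$. No smaller limit can be guaranteed, even for known $f$.

The trajectory provides measurements $y_i\doteq x_{i+\tau+1}-u_{i+\tau}=f(x_i)+w_{i+\tau}$. Our controllers use the minimum-norm unfalsified model,
$$\hat f_i\doteq\arg\min\{\|g\| : g\in\mathcal H_k^n,\ |y_j-g(x_j)|\le\Gamma_w\ \ \forall j<i\},$$
$$u_t=-\hat f_{t-\tau}(x_{t-\tau})+v_{t+1}. \tag{2}$$
Here $v$ is an exploration signal, and $v=0$ gives certainty-equivalent control. By the representer theorem, $\hat f_i$ solves a finite-dimensional convex program, in which $\Gamma_f$ does not appear.

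Suppose that $k(x,x)$ is polynomially bounded. Let $U_b\doteq\{g\in\mathcal H_k:\sup_x|g(x)|/\langle x\rangle^b<\infty\}$ and define the *growth exponents*
$$b_j\doteq\inf\{b\ge0:\operatorname{codim}U_b<j\},\qquad j\ge1.$$
Thus $b_j$ is the growth rate that remains after the $j-1$ fastest directions of $\mathcal H_k$ are removed.

Our sufficient condition needs no further structure. The converse concerns kernels made of a polynomial trend and a nonparametric part that distant samples do not reveal.

**Assumption 2.** The kernel is a sum $k=k^{\rm pol}+k^{\rm np}$ of positive-semidefinite kernels. The first is a polynomial, and $k^{\rm np}(x,x)\le C\langle x\rangle^{2\gamma}$ for some $\gamma\ge0$. If $\gamma>0$, there is also a nonzero polynomial $\psi$ of degree $\gamma_0\le\gamma$ with the following property. Whenever $m\ge1$ and $x$ has distance at least $\ell\ge Cm$ from each of $0,z_1,\dots,z_m$, some $g$ in the unit ball of $\mathcal H_{k^{\rm np}}$ satisfies
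$$g(z_1)=\dots=g(z_m)=0,\qquad |g(x)|\ge C^{-1}|\psi(x)|\,(\ell/m)^{\gamma-\gamma_0}. \tag{3}$$

Condition (3) is a large-scale version of local nondeterminism for Gaussian fields [11]. Special cases, verified in Appendix E, include:

1. a polynomial kernel plus any bounded kernel;
2. all finite sums and products of polynomial, squared-exponential and Matérn kernels;
3. a polynomial kernel plus a spline kernel of non-integer growth order $\gamma$, such as fractional Brownian motion ($0<\gamma<1$) or the cubic spline ($\gamma=3/2$).

The exponents of these kernels are easy to read off. Choose an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $\mathcal H_{k^{\rm pol}}$ adapted to the filtration by degree, with degrees $d_1\ge d_2\ge\cdots$, and pad this sequence with zeros. Appendix A shows that
$$b_j=\max\{d_j,\gamma\}. \tag{4}$$

## III. Main result

The criterion is stated in terms of the function
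$$G(q)\doteq(1-q)\sum_{j\ge1}b_jq^j,\qquad 0<q<1.$$

**Theorem 1.** *Let $\tau=0$, let Assumption 1 hold, and let $k(x,x)$ be polynomially bounded.*

*i) If $\sup_qG(q)<1$, then (2) with $v=0$ regulates (1). The state is bounded by a constant depending only on $k$, $\Gamma_f$, $\Gamma_w$ and $|x_0|$.*

*ii) Under Assumption 2, a stabilizing feedback exists if and only if*
$$G(q)<1\quad\text{for all }q\in(0,1). \tag{5}$$
*In that case, the conclusion of i) holds.*

*iii) Under Assumption 2, let $G(q)=1$ for some $q\in(0,1)$. For every feedback there are $x_0$, $f$ and $w$ with $\|f\|<\Gamma_f$ and $\sum_t|w_t|^2<\Gamma_w^2$ such that*
$$\sum_tq^t\log\langle x_t\rangle=\infty. \tag{6}$$

By (6), $|x_t|\ge\exp(z^t)$ infinitely often, for every $1<z<1/q$.

The criterion expresses an information balance. The next state is about as large as the GP posterior standard deviation at the current one, and these deviations multiply to the square root of a Gram determinant. Along a rapidly growing trajectory, the $j$-th most recent state contributes to this root with exponent $b_j$. Hence, roughly,
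$$\sum_{s\le t+1}\log|x_s|\approx\sum_{j\ge1}b_j\log|x_{t+1-j}|,$$
and inserting $\log|x_t|=q^{-t}$ gives $G(q)=1$. The proof in Appendix B establishes this balance as two inequalities. For the upper one, we use the fact that the dual bound of [1] is valid for all noise parameters at once. We can therefore choose them after seeing the trajectory, retaining only the samples at which the state sets a record.

**Corollary 1.** *Let $\tau=0$ and let Assumption 2 hold. Either one feedback regulates (1) for every $f\in\mathcal H_k^n$, or no feedback stabilizes it, however small $\Gamma_f,\Gamma_w>0$ are. The same criterion (5) applies to energy-bounded noise, $\sum_t|w_t|^2\le\Gamma_w^2$.*

*Proof.* The controller in Theorem 1 ii) does not depend on $\Gamma_f$. Energy-bounded noise is point-wise bounded, and the noise in iii) is energy-bounded. ∎

Thus the RKHS-norm bound, which is hard to obtain in practice, is not needed for stabilization. Exploration is not needed either. The latter changes when the state enters with a delay.

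**Theorem 2.** *Let $\tau\ge1$ and let Assumptions 1 and 2 hold with $\gamma\ne1$. A stabilizing feedback exists if and only if*
$$q^\tau G(q)<1\quad\text{for all }q\in(0,1). \tag{7}$$
*In that case, (2) regulates (1) with a causal exploration signal that vanishes after finitely many steps.*

**Corollary 2.** *In the setting of Theorem 2, let $k(0,0)=0$ and suppose that (7) holds but (5) fails. Then (1) is stabilizable, but not by any feedback of the form $u_t=-g_t(x_{t-\tau})$, whatever causal estimator $g_t\in\mathcal H_k^n$ is used.*

*Proof.* Every function in $\mathcal H_k^n$ vanishes at the origin. Take $x_1=\dots=x_\tau=0$, and let $w_t=0$ unless $\tau+1$ divides $t+1$. All states whose index is not a multiple of $\tau+1$ then remain zero. The others obey the undelayed system under a causal feedback, to which Theorem 1 iii) applies. ∎

For purely nonparametric kernels, $G(q)=\gamma q$ and the threshold is linear growth. It can be located more finely, together with an explicit bound on the state.

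**Theorem 3.** *Let $\tau=0$, let Assumption 1 hold, and let $\rho>0$ be nondecreasing. Set $R_0\doteq\max\{1,|x_0|,2\Gamma_w\}$.*

*i) If $k(x,x)\le\rho(|x|)^2$ and $\int_{2R_0}^{X}r\rho(r)^{-2}\,dr>8\Gamma_f^2$, then (2) with $v=0$ gives $\sup_t|x_t|\le X$ and $\limsup_t|x_t|\le\Gamma_w$.*

*ii) Let $k(x,x')=\rho(|x|)\,k_0(x-x')\,\rho(|x'|)$, where $k_0(0)=1$ and $k_0$ has a spectral density that is bounded away from zero near the origin. Then (1) is stabilizable if and only if $\int_1^\infty r\rho(r)^{-2}\,dr=\infty$.*

*Illustrative example.* Let $n=1$ and $f(x)=\theta x^3+g(x)$, where $g$ lies in the RKHS of fractional Brownian motion with Hurst index $\gamma$. Each term alone can be stabilized. For their sum, $G(q)=3q-(3-\gamma)q^2$, whose maximum is $9/(4(3-\gamma))$. The undelayed system is therefore stabilizable exactly when $\gamma<3/4$.

## IV. Discussion

*1) Finite-dimensional hypothesis spaces.* For a scalar system with one unknown coefficient, the critical growth exponent is 4, under stochastic [4] and bounded noise [5]. The closest result to ours is that of Li, Xie and Guo [7], building on [6]; see [8] for stochastic noise and [12] for an unknown input gain. They show that a scalar system with finitely many distinct powers $b_1>\dots>b_p$ is stabilizable if and only if a certain polynomial is positive on $(1,b_1)$. In our notation, their polynomial is $z^{p+1}(1-G(1/z))$. The idea of tracking determinants along doubly exponential trajectories comes from this line of work.

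Theorem 1 covers arbitrary state dimension, repeated exponents and infinite-dimensional spaces. These settings give the controller new options. It can steer into directions where features cancel, or revisit places where the nonparametric part is known. Lemma 3 shows that neither helps. Our sufficient condition contains that of [7], while our converse requires integer degrees in the parametric part.

*2) Lipschitz uncertainty.* Scalar Lipschitz balls have the critical radius $3/2+\sqrt2$ [9]. Related work treats semiparametric classes [13] and gives a necessary condition for higher order [14]. In higher dimension, the threshold has a game-theoretic characterization [10]. By Corollary 1, the RKHS balls considered here have no finite, positive critical radius. We are not aware of an earlier exact criterion that separates exploring from certainty-equivalent control, as Theorem 2 does.

*3) Kernel bounds and unfalsified models.* The bounds in [1]–[3] concern a given data set. Control with successive unfalsified models is classical [15] and has recently been studied through model chasing [16]. The determinant identity for posterior variances is standard in GP optimization [17], where the input domain is fixed. Here the domain is created by the controller's own errors.

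*4) Scope.* Some hypothesis like Assumption 2 is needed for the converse. For example, $f(x)=\theta\max\{x,0\}^5$ violates (5), yet the state can be pushed into the negative half-line and held there. We do not treat underactuated systems, general matrix-valued kernels, functions of several delayed states, or the case $\gamma=1$ with $\tau\ge1$.

## V. Application examples

The table evaluates (5) for common kernels, with $k_{\rm SE}$ the squared-exponential kernel. Adding a bounded kernel does not change any row.

| Kernel | $n$ | $G(q)$ | Stabilizable for $\tau=0$ |
|---|---|---|---|
| $(1+xx')^2$ | 1 | $2q-q^2-q^3$ | yes |
| $(1+xx')^3$ | 1 | $3q-q^2-q^3-q^4$ | no: $G(1/2)=17/16$ |
| $(x^\top x')^2$ | 2 | $2q-2q^4$ | yes |
| $(1+x^\top x')^2$ | 2 | $2q-q^4-q^6$ | no: $G(2/3)=764/729$ |
| $(1+x^\top x')\,k_{\rm SE}$ | any | $q$ | yes |
| $(xx')^2+xx'\,k_{\rm SE}$ | 1 | $2q-q^2$ | yes (critical) |
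| cubic spline | 1 | $3q/2$ | no |

Since $G$ is monotone in the exponents, the polynomial kernel $(1+x^\top x')^d$ is stabilizable exactly when $d\le1$ or $(n,d)=(1,2)$. In particular, no feedback globally stabilizes all planar quadratic systems with coefficients in a given ball, even with full actuation.

With delay, the scalar system $f(x)=\theta x^d$ is stabilizable exactly when
$$d<\frac{(\tau+2)^{\tau+2}}{(\tau+1)^{\tau+1}}.$$
Hence $x_{t+1}=\theta x_{t-1}^d+u_t+w_t$ with $d\in\{4,5,6\}$ can be stabilized, but not by certainty equivalence.

## VI. Conclusions

For a broad class of kernels, one scalar function of the growth exponents decides whether learning-based control can achieve global stability. Without delay, the minimum-norm unfalsified model succeeds whenever any feedback does. With delay, exploration strictly enlarges the set of stabilizable systems. Underactuated dynamics are the main case left open.

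## Appendix

### A. Auxiliary results

Let $s(x)^2$ be the GP posterior variance given inputs $z_i$ and noise variance $\sigma^2>0$. The posterior covariance is the reproducing kernel for the squared norm $\|g\|^2+\sigma^{-2}\sum_i|g(z_i)|^2$. Therefore
$$|g(x)|^2\le s(x)^2\Big(\|g\|^2+\sigma^{-2}\sum_i|g(z_i)|^2\Big)\qquad\forall g\in\mathcal H_k^n, \tag{8}$$
which is [1, Corollary 1] for zero measurements.

For finitely many data $(z_i,y_i)$, let $\mu_i$ and $s_i^2$ be the posterior mean and variance at $z_i$ given the preceding data. The Cholesky factorization of $K+\sigma^2I$ gives the standard identities
$$\prod_i(s_i^2+\sigma^2)=\det(K+\sigma^2I), \tag{9}$$
$$\min_g\Big\{\|g\|^2+\sigma^{-2}\sum_i|y_i-g(z_i)|^2\Big\}=\sum_i\frac{|y_i-\mu_i|^2}{s_i^2+\sigma^2}. \tag{10}$$

The estimates $\hat f_i$ are projections of zero onto nested closed convex sets containing $f$. Hence $\Delta_i\doteq\hat f_{i+1}-\hat f_i$ satisfies $\|\Delta_i\|^2\le\|\hat f_{i+1}\|^2-\|\hat f_i\|^2$. Together with the constraints defining $\hat f_i$ and $\hat f_{i+1}$, this yields
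$$\sum_i\|\Delta_i\|^2\le\Gamma_f^2,\qquad |\Delta_i(x_j)|\le2\Gamma_w\ \ (j<i),\qquad |x_{i+\tau+1}-v_{i+\tau+1}|\le\Gamma_w+|\Delta_i(x_i)|. \tag{11}$$
If the state is bounded, then $|\Delta_i(x_i)|\le\|\Delta_i\|\,k(x_i,x_i)^{1/2}\to0$. So whenever $v$ is eventually zero, **boundedness under (2) implies regulation**.

**Lemma 1.** *Let $\sigma=\Gamma_w/\Gamma_f$. If an infinite data sequence satisfies $\sum_i|y_i-\mu_i|^2/(s_i^2+\sigma^2)<\Gamma_f^2$, then some $f\in\mathcal H_k^n$ has $\|f\|<\Gamma_f$ and $\sum_i|y_i-f(z_i)|^2<\Gamma_w^2$.*

*Proof.* The minimizers in (10) for growing initial segments are bounded in norm. A subsequence converges weakly, hence point-wise, to some $f$. Weak lower semicontinuity and Fatou's lemma give $\|f\|^2+\sigma^{-2}\sum_i|y_i-f(z_i)|^2<\Gamma_f^2$. ∎

Call a sequence $\beta_1\ge\dots\ge\beta_{p+1}=\beta_{p+2}=\dots\doteq\beta_\infty\ge0$ an *upper profile* if
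$$k(x,x')=\sum_{j\le p}\phi_j(x)\phi_j(x')+k'(x,x'),$$
where $|\phi_j(x)|\le C\langle x\rangle^{\beta_j}$ and $k'$ is positive semidefinite with $k'(x,x)\le C\langle x\rangle^{2\beta_\infty}$.

**Lemma 2.** *(a) For all $p\ge1$ and $\varepsilon>0$, the sequence $\beta_j=b_{\min\{j,p+1\}}+\varepsilon$ is an upper profile.*

*(b) Let $\beta$ be an upper profile, $\sigma\ge1$, and $|z_i|\le r_i$ with $1\le r_1\le\dots\le r_m$. Then, with $C$ independent of $m$, $\sigma$ and the radii,*
$$\det(K+\sigma^2I)^{1/2}\le C^m\prod_{j=1}^mr_{m+1-j}^{\beta_j}\prod_{i=1}^m\max\{1,\sigma r_i^{-\beta_\infty}\}.$$

*Proof.* (a) The space $U_b$ is complete for the norm $\|g\|+\sup_x|g(x)|/\langle x\rangle^b$ and embeds continuously in $\mathcal H_k$. If its codimension is finite, the open mapping theorem shows that it is closed and that $|g(x)|\le C\|g\|\langle x\rangle^b$ on it.

The spaces $U_{\beta_j}$ decrease in $j$, and $\operatorname{codim}U_{\beta_j}<j$ for $j\le p+1$. Choose an orthonormal basis $\phi_1,\phi_2,\dots$ of $U_{\beta_{p+1}}^\perp$ such that each $U_{\beta_j}^\perp$ is spanned by an initial segment, and pad it with zeros. Then $\phi_j\in U_{\beta_j}$. Take $k'$ to be the kernel of $U_{\beta_{p+1}}$.

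(b) The matrix $K+\sigma^2I$ is the Gram matrix of vectors $(\phi_1(z_i),\dots,\phi_p(z_i))\oplus\Psi_i$ with $\|\Psi_i\|\le C\max\{\sigma,r_i^{\beta_\infty}\}$. The left-hand side is the norm of their exterior product. Expanding it gives at most $(m+1)^p\le C^m$ nonzero terms, each assigning some features $j$ to distinct points $i(j)$. The norm of such a term is at most
$$C^m\prod_jr_{i(j)}^{\beta_j-\beta_\infty}\prod_i\max\{\sigma,r_i^{\beta_\infty}\}.$$
By the rearrangement inequality, this is largest for $i(j)=m+1-j$, $j\le\min\{p,m\}$. ∎

The next lemma is the key to the converse. Its bounds do not depend on the centers of the balls, which is all that the control input can influence.

**Lemma 3.** *Let Assumption 2 hold and fix $\sigma>0$. Set $e_j\doteq\max\{d_j,\gamma\}$ and $p\doteq\#\{j:d_j>\gamma\}$. There is a rule that, given $x_0,\dots,x_{t-1}$ and any ball of radius $r_t>0$, selects $x_t$ in that ball with the following properties. The constants depend only on $k$ and $\sigma$.*

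*(a) For $p'\le p$ and selected points with indices $t\ge t_1>\dots>t_{p'}$,*
$$\big|\det[\varphi_j(x_{t_i})]_{i,j\le p'}\big|\ge(t+2)^{-C}\prod_{j\le p'}r_{t_j}^{e_j}.$$
*For each $T$ there is $\eta\in(0,1)$ such that this remains true for $t\le T$ if each selected point $x_s$ is displaced by at most $\eta r_s$ before the next selection.*

*(b) If all of $x_0,\dots,x_t$ are selected by the rule, then*
$$\tfrac12\log\det(K+\sigma^2I)\ge\sum_{j=1}^{t+1}e_j\log r_{t+1-j}-C(t+1)^2.$$

*Proof.* Let $B$ be the ball at step $t$. The Remez inequality [18] states that
$$\sup_B|P|\le\big(4n\operatorname{vol}B/\operatorname{vol}E\big)^d\sup_E|P|$$
for every polynomial $P$ of degree at most $d$ and every measurable $E\subset B$ of positive volume. Hence $|P|\ge(\varepsilon/4n)^d\sup_B|P|$ outside a fraction $\varepsilon$ of $B$.

For each $1\le j\le l\le p$ and each choice of $l-j$ earlier points, let $P(x)$ be the determinant of $\varphi_j,\dots,\varphi_l$ evaluated at $x$ and those points. Add $\psi$ to this list if $\gamma>0$. The list has at most $(t+2)^C$ members. The balls of radius $r_t/(4(t+1))$ around $0,x_0,\dots,x_{t-1}$ cover at most a quarter of $B$. By a union bound, we can select $x_t\in B$ with
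$$\operatorname{dist}(x_t,\{0,x_0,\dots,x_{t-1}\})\ge\frac{r_t}{4(t+1)},\qquad |P(x_t)|\ge(t+2)^{-C}\sup_B|P| \tag{12}$$
for all listed $P$.

(a) Each listed determinant has the form $P=\sum_{i=j}^l\theta_i\varphi_i$. Up to sign, $\theta_j$ is the determinant of $\varphi_{j+1},\dots,\varphi_l$ at the chosen earlier points. The leading forms of basis elements of equal degree are linearly independent, so the degree-$d_j$ part of $P$ has coefficient norm at least $|\theta_j|/C$. Translation does not change this part. Rescaling $B$ to the unit ball and using equivalence of norms therefore gives
$$\sup_B|P|\ge|\theta_j|\,r_t^{d_j}/C.$$
Apply this and (12) successively at $t_{p'},\dots,t_1$ to obtain the determinant bound.

Equivalence of norms also gives $|\nabla P|\le C\sup_B|P|/r_t$ on the doubled ball. For small $\eta$, a displacement thus costs at most a factor of two in the second inequality of (12).

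(b) Let $p'=\min\{p,t+1\}$, and let $J=\{t_1>\dots>t_{p'}\}$ index the $p'$ largest radii among $r_0,\dots,r_t$. Let $A$ be the Gram matrix of the features $\varphi_1,\dots,\varphi_{p'}$, and let $M=K^{\rm np}+\sigma^2I$. Monotonicity of Schur complements gives
$$\det(K+\sigma^2I)\ge\det(A+M)\ge\det A_{JJ}\cdot\frac{\det M}{\det M_{JJ}}.$$
The quotient is a product over $s\notin J$. Its $s$-th factor is $\sigma^2$ plus the $k^{\rm np}$-posterior variance at $x_s$, given the points in $J$ and all points before $s$.

By (12), all these points and the origin have distance at least $\ell=r_s/(4(t+1))$ from $x_s$. For later points in $J$, this holds because their radii are at least $r_s$. If $\gamma>0$, the argument in (a) also gives $|\psi(x_s)|\ge(t+2)^{-C}r_s^{\gamma_0}$.

If $\gamma>0$ and $\ell\ge C(t+1)$, then (3) with $m=t+1$ and (8) bound the $s$-th factor below by $(t+2)^{-C}r_s^{2\gamma}$. Otherwise the term $\sigma^2$ gives the same bound. With $a_s=\log r_s$, part (a) now yields
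$$\tfrac12\log\det(K+\sigma^2I)\ge\gamma\sum_{s\le t}a_s+\sum_{j\le p'}(e_j-\gamma)a_{t_j}-C(t+1)^2.$$

It remains to replace $t_j$ by $t+1-j$ when $p'\ge1$. With $a_*=\min_{s\in J}a_s$, we have
$$\sum_{j\le p'}(e_j-\gamma)(a_{t_j}-a_*)\ge\sum_{i\le p'}(e_i-\gamma)(a_{t+1-i}-a_*).$$
Indeed, all terms on the left are nonnegative, and those on the right with $t+1-i\notin J$ are nonpositive. If $t+1-i=t_j$, then $j\le i$ and so $e_j\ge e_i$. ∎

*Proof of (4).* For $b\ge\gamma$, we have $\operatorname{codim}U_b\le\#\{j:d_j>b\}$, so $b_j\le e_j$. Conversely, select $m$ points in the centered ball of radius $R$. Comparing Lemmas 2 and 3(b) with $\sigma=1$, as $R\to\infty$ and $\varepsilon\to0$, gives $\sum_{j\le m}e_j\le\sum_{j\le m}b_j$ for every $m$. ∎

In particular, under Assumption 2 the sequence $b$ is itself an upper profile, and
$$G(q)=\gamma q+(1-q)\sum_{j\le p}(b_j-\gamma)q^j \tag{13}$$
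is a polynomial with $G(0)=0$ and $G(1)=\gamma$.

### B. Proof of Theorem 1

*1) Statement i) and sufficiency in ii).* For an upper profile $\beta$, define
$$G_\beta(q)\doteq(1-q)\sum_j\beta_jq^j=\beta_1q-\sum_{j\le p}(\beta_j-\beta_{j+1})q^{j+1}.$$
We may choose $\beta$ in one of two ways.

- **Strict case.** If $\sup G<1$, Lemma 2(a) with large $p$ and small $\varepsilon$ gives $\beta_\infty>0$ and $\vartheta\doteq\max_{[0,1]}G_\beta<1$. This is because $G_\beta-G\le\sup_j(\beta_j-b_j)$.
- **Critical case.** If Assumption 2 and (5) hold but $\sup G=1$, then (13) forces $\gamma=1$ and $\sum_j(b_j-1)\le1$. Take $\beta=b$.

Let $R_0=\max\{1,|x_0|,2\Gamma_w\}$. Let $t_j$ be the first time with $|x_{t_j+1}|>2R_{j-1}$, and set $R_j=|x_{t_j+1}|$ and $z_j=x_{t_j}$. We call $R_j$ a record. The times $t_j$ increase strictly, and (11) gives
$$|z_j|\le2R_{j-1},\qquad R_j/2\le|\Delta_{t_j}(z_j)|. \tag{14}$$
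Each $R_j$ is thus bounded in terms of $R_{j-1}$. It suffices to bound the number of records, since the state never exceeds twice the last one.

Suppose there are at least $m$ records. Apply (8) to $\Delta_{t_j}$ with only the inputs $z_1,\dots,z_{j-1}$ and with $\sigma=m$. By (11) and (14),
$$R_j^2\le4s_j^2\big(\|\Delta_{t_j}\|^2+4\Gamma_w^2/m\big),\qquad j\le m.$$
The brackets sum to at most $\Gamma_f^2+4\Gamma_w^2$. The inequality of arithmetic and geometric means and (9) give
$$\prod_{j=1}^mR_j^2\le(C/m)^m\det(K+m^2I).$$
Apply Lemma 2(b) with $r_i=2R_{i-1}\ge2^i$. Since $\beta_\infty>0$, its last product is at most $\exp(C\log^2m)\le C^m$. With $a_j=\log R_j$ and $S_m=\sum_{j=0}^ma_j$, we obtain
$$S_m\le\sum_{j=1}^m\beta_ja_{m-j}+a_0+Cm-\tfrac m2\log m.$$
The last three terms have a nonpositive sum for all $m\ge m_0$, where $m_0>p+1$ depends only on $k,\Gamma_f,\Gamma_w,|x_0|$. For every record with $m\ge m_0$, therefore,
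$$S_m\le\sum_{j=1}^m\beta_ja_{m-j}=\beta_1S_{m-1}-\sum_{j\le p}(\beta_j-\beta_{j+1})S_{m-1-j}. \tag{15}$$

In the critical case, the middle expression is at most $S_{m-1}+a_{m-1}$. This gives $a_m\le a_{m-1}$, which is impossible, so there are fewer than $m_0$ records.

In the strict case, (15) gives $S_m/S_{m-1}\le\beta_1$ for $m\ge m_0$. Suppose these ratios are at most some $z\ge1$ for all $m\ge m_1\ge m_0$. For $m\ge m_1+p$, inequality (15) improves this to
$$S_m/S_{m-1}\le\beta_1-\sum_{j\le p}(\beta_j-\beta_{j+1})z^{-j}=zG_\beta(1/z)\le\vartheta z.$$
The ratios are at least one, so the improvement can be repeated only a bounded number of times. Again the number of records is bounded. ∎

*2) Statement iii) and necessity in ii).* We treat every $\tau\ge0$, which also proves necessity in Theorem 2. If $q^\tau G(q)\ge1$ somewhere in $(0,1)$, continuity provides $q\in(0,1)$ with $q^\tau G(q)=1$.

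Fix a feedback and let $\sigma=\Gamma_w/\Gamma_f$. We construct the trajectory by the rule of Lemma 3. Select $x_0,\dots,x_\tau$ in centered balls with radii $r_0=R$ and $r_1=\dots=r_\tau=1$. Once $x_0,\dots,x_{i+\tau}$ are fixed, so are $u_{i+\tau}$, $\mu_i$ and $s_i$. Select $x_{i+\tau+1}$ in the ball with center $\mu_i+u_{i+\tau}$ and radius
$$r_{i+\tau+1}=\frac{\Gamma_f}{2(i+1)}\,(s_i^2+\sigma^2)^{1/2}. \tag{16}$$
Then $\sum_i|y_i-\mu_i|^2/(s_i^2+\sigma^2)\le\pi^2\Gamma_f^2/24$. By Lemma 1, this is a closed-loop trajectory for a single $f$ with $\|f\|<\Gamma_f$ and a noise sequence with $\sum_t|w_t|^2<\Gamma_w^2$.

Let $a_t=\log r_t$. Equations (9) and (16) and Lemma 3(b) give
$$\sum_{i=0}^ta_{i+\tau+1}\ge\sum_{j=1}^{t+1}b_ja_{t+1-j}-C(t+1)^2, \tag{17}$$
with $C$ independent of $R$ and of the feedback.

Since $a_t\ge-C-\log(t+1)$ for $t>\tau$, the series $\mathcal A=\sum_ta_tq^t$ either converges absolutely or equals $+\infty$. Suppose it converges. Multiplying (17) by $(1-q)q^{t+\tau+1}$ and summing over $t\ge0$ yields
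$$\mathcal A-\log R\ge q^\tau G(q)\,\mathcal A-C=\mathcal A-C.$$
This is false for large $R$, so $\mathcal A=\infty$. Finally, $s_i^2\le k(x_i,x_i)$ gives $a_{i+\tau+1}\le C+b_1\log\langle x_i\rangle$, and (6) follows. ∎

### C. Proof of Theorem 2

Necessity was shown above. Assume (7). Then $\gamma<1$, and $Q(q)\doteq1-q^\tau G(q)$ is a polynomial that is positive on $[0,1]$, with $Q(0)=1$. The controller will move the state outward on a schedule that stays ahead of the prediction error and eventually levels off.

*1) The schedule.* Factor $Q(q)=Q_0(q)\prod_l(1-q/\zeta_l)$, where the $\zeta_l>1$ are the positive roots, with multiplicity, and $Q_0>0$ on $[0,\infty)$. By Pólya's theorem [19], a polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by $(1+q)^N$ with $N$ large. Fix such an $N$ for $Q_0$.

For large $L$, the nonconstant coefficients of $\prod_l(1-(q/\zeta_l)^L)$ have absolute sum at most $1/2$. Dividing this product by $1-q$ therefore gives a power series with all coefficients at least $1/2$. With $p$ as in Lemma 3 and $T_0=2\tau+p+2$, define
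$$\delta(q)=\sum_t\delta_tq^t\doteq q^{T_0}(1+q)^N\prod_l\sum_{i=0}^{L-1}(q/\zeta_l)^i,\qquad a_t\doteq\sum_{s\le t}\delta_s.$$
Then $\delta_t\ge0$, and the coefficients of $\delta(q)Q(q)/(1-q)$ are at least $1/2$ from order $T_0$ on. That is,
$$a_t-\sum_{j\ge1}b_j\delta_{t-\tau-j}\ge\tfrac12\qquad(t\ge T_0). \tag{18}$$
The sequence $a_t$ is nondecreasing, zero for $t<T_0$, and constant for $t\ge T_1\doteq\deg\delta$.

*2) The controller.* Let $T=T_1+p+\tau$ and take $\eta$ from Lemma 3(a). For $\tau<t\le T$, let $v_t$ be the point selected by that lemma in the centered ball of radius $r_t$. Set $v_t=0$ for $t>T$.

For $t\le\tau$, put $r_t=\langle x_t\rangle$. For $\tau<t<T_0$, choose $r_t\ge1$ successively so large that
$$\Gamma_w+2\Gamma_f\sup_{|x|\le2r_{t-\tau-1}}k(x,x)^{1/2}\le\eta r_t.$$
For $t\ge T_0$, put $r_t=e^{\lambda a_t}$, with $\lambda>0$ to be chosen. Below, constants may depend on the initial states but not on $\lambda$, $f$ or $w$. Every $r_t$ is within a constant factor of $e^{\lambda a_t}$.

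*3) The exploration phase.* We claim that $|x_t-v_t|\le\eta r_t$, and hence $|x_t|\le2r_t$, for $\tau<t\le T$. For $t<T_0$, this holds by construction. Let $t\ge T_0$, assume the claim up to $t-1$, and put $i=t-\tau-1$.

The function $g=f-\hat f_i$ has $\|g\|\le2\Gamma_f$ and $|g(x_s)|\le2\Gamma_w$ for $s<i$. It is a combination of $\varphi_1,\dots,\varphi_p$ plus a remainder bounded by $C\langle x\rangle^\gamma$. Since $i-p>\tau$, Lemma 3(a) applies to $x_{i-1},\dots,x_{i-p}$. Interpolating at these points, with Lagrange functions $L_l$, gives
$$|g(x)|\le C\langle x\rangle^\gamma+C\sum_{l=1}^p|L_l(x)|\,\langle x_{i-l}\rangle^\gamma. \tag{19}$$

By Cramer's rule, $L_l(x_i)$ is a quotient of determinants. In absolute value, the denominator is at least $C^{-1}\exp(\lambda\sum_{j\le p}b_ja_{i-j})$. By the Leibniz formula and rearrangement, the numerator is at most
$$C\exp\Big(\lambda\sum_{j\le l}b_ja_{i+1-j}+\lambda\sum_{l<j\le p}b_ja_{i-j}\Big).$$
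Thus $|L_l(x_i)|\le C\exp(\lambda\sum_{j\le l}b_j\delta_{i+1-j})$. Also, $\gamma a_{i-l}\le\sum_{j>l}b_j\delta_{i+1-j}$ for $0\le l\le p$. Inserting both bounds in (19) and using (18),
$$|x_t-v_t|\le\Gamma_w+|g(x_i)|\le C\exp\Big(\lambda\sum_{j\ge1}b_j\delta_{t-\tau-j}\Big)\le Ce^{-\lambda/2}r_t.$$
This proves the claim for large $\lambda$.

*4) After exploration.* For $t>T$, the estimate $\hat f_{t-\tau-1}$ uses the samples at $x_{T_1},\dots,x_{T_1+p-1}$, all selected with radius $r_T$. Their Lagrange functions are bounded by $C$ on the ball $|x|\le2r_T$. By the analogue of (19), $|x_{t-\tau-1}|\le2r_T$ implies $|x_t|\le Cr_T^\gamma$. Since $\gamma<1$, this is at most $2r_T$ for large $\lambda$. The state is therefore bounded, and regulation follows from (11). ∎

### D. Proof of Theorem 3

i) Use the records from Appendix B. By (14), $R_j\le2\|\Delta_{t_j}\|\,\rho(2R_{j-1})$, so
$$\int_{2R_{j-1}}^{2R_j}\frac{r\,dr}{\rho(r)^2}\le\frac{2R_j^2}{\rho(2R_{j-1})^2}\le8\|\Delta_{t_j}\|^2.$$
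Summing and using (11) gives $2R_m<X$ for every record. This bounds the state, and the asymptotic bound follows from (11).

ii) If the integral diverges, i) applies to every $x_0$. Suppose it converges, and let $r_t=2^tR$. By comparing volumes, every ball of radius $r_t$ contains a point of norm at least $r_t/2$ whose distance from $x_0,\dots,x_{t-1}$ is at least $r_t/(4(t+1))$. Choose $x_0$ in this way in a centered ball, and $x_{t+1}$ in the ball of radius $r_{t+1}$ around $\mu_t+u_t$, with $\sigma=\Gamma_w/\Gamma_f$.

For large $R$, the stationary construction in Appendix E applies at every step. Multiplying its function $h$ by $\rho(|\cdot|)$ and using (8) gives $s_t\ge\rho(r_t/2)/C$. Hence
$$\sum_t\frac{|y_t-\mu_t|^2}{s_t^2+\sigma^2}\le C\sum_t\frac{r_t^2}{\rho(r_t/2)^2}\le C\int_{R/4}^\infty\frac{r\,dr}{\rho(r)^2},$$
which is below $\Gamma_f^2$ for large $R$. By Lemma 1, this unbounded trajectory is admissible. ∎

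### E. Kernels satisfying Assumption 2

Case 1 has $\gamma=0$ and needs no proof. For the others, fix a real Schwartz function $\chi$ with $\chi(0)=1$ and Fourier transform supported in the unit ball. For $\omega>0$ and an integer $\nu\ge1$, define
$$h(x')=\chi(\omega(x'-x))\prod_{z\in\{0,z_1,\dots,z_m\}}\cos^\nu\!\Big(\frac{\pi\,(x'-x)^\top(z-x)}{2|z-x|^2}\Big).$$
Then $h(x)=1$, and $h$ vanishes to order $\nu$ at $0,z_1,\dots,z_m$. Moreover, $\|h\|_{L^2}\le C\omega^{-n/2}$, and the Fourier transform of $h$ is supported in the ball of radius $\omega+\pi\nu m/\ell$.

*Stationary factors.* Let $k_0$ have a spectral density bounded away from zero near the origin. Take $\nu=1$ and a fixed small $\omega$. For $\ell\ge Cm$, this gives $\|h\|_{\mathcal H_{k_0}}\le C$.

Products of squared-exponential and Matérn kernels have such a density. A kernel in case 2 is therefore a polynomial kernel plus finitely many terms $\psi(x)k_0(x-x')\psi(x')$ with polynomial $\psi$. Let $\gamma$ be the largest degree of these $\psi$. For a term attaining it, $g=\psi h/C$ satisfies (3) with $\gamma_0=\gamma$.

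*Splines.* For non-integer $\gamma>0$, the spline RKHS consists of the functions with finite homogeneous Sobolev seminorm of order $\gamma+n/2$ whose derivatives up to order $\lfloor\gamma\rfloor$ vanish at the origin. Scaling gives $k^{\rm np}(x,x)=C|x|^{2\gamma}$. Take $\nu=\lfloor\gamma\rfloor+1$ and $\omega=m/\ell$. Then $h$ lies in this space with norm at most $C\omega^\gamma$, which gives (3) with $\psi=1$. ∎
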